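# Exact Asymptotic Widths of Predictive Value Confidence Bands

Claude

*Autonomous unpublished manuscript*

### Abstract

We determine how short a distribution-free confidence band for the predictive values of a class of scoring functions can be. When the top $k$ of $n$ examples are labeled positive, the answer depends on one combinatorial quantity $H$, a transform of the order coefficients of Vemuri and Srebro. For every class, the optimal length is $(1+o(1))W(H/k)$ as soon as $H$ dominates the VC dimension and the confidence term. Here $W$ is an explicit function, the inverse of a Poisson Chernoff information. This gives the exact leading constant for large $k$, and an exact threshold $k\sim H$ below which no band is uniformly informative. Our upper bound is non-asymptotic, holds at all thresholds simultaneously and allows tied scores. Our lower bound applies to every procedure.

## 1. Introduction

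A scoring function $f$ becomes a binary classifier once we decide what fraction $\alpha$ of the population to flag. Its *positive predictive value* $\mathrm{ppv}(f,\alpha)$ is the probability that a flagged instance is positive. Its *negative predictive value* $\mathrm{npv}(f,\alpha)$ is the probability that an unflagged instance is negative. If $f$ and $\alpha$ are chosen using the data, confidence intervals for these numbers must hold uniformly over all possible choices.

Vemuri and Srebro [21, Theorem 3] gave such intervals. For a class $\mathcal F$, sample size $n$, positive rate $\alpha_k=k/n$ and confidence $1-\delta$, their bound on the error of the empirical ppv has order
$$
\frac1k\sqrt{n\log\big(n\,\Theta(\mathcal F,n,k)/\delta\big)}. \tag{1}
$$
The order coefficient $\Theta$ counts the possible sets of $k$ top-scoring sample points. This bound is vacuous for $k\le\sqrt n$, although small positive rates are typical in screening and retrieval.

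*We replace (1) by a bound with leading term $\sqrt{2H/k}$, where $H$ is the order entropy defined in Section 4. We also construct a band of length essentially $W(H/k)$, and prove, for each individual class with $H$ large compared with its VC dimension, that no band is asymptotically shorter.* For example, for linear scores on $\mathbb R^D$ with fixed $D\ge2$ and $\log n\ll k\ll n$, the optimal half-width is
$$
(1+o(1))\sqrt{\frac{2\lfloor D/2\rfloor\log(n/k)}{k}},
$$
and informative bands first appear at $k\sim\lfloor D/2\rfloor\log n$.

Part of the loss in (1) can be removed with existing tools. Kar, Narasimhan and Jain [14] proved uniform convergence for precision at the top, and Balsubramani et al. [4] did so for empirical conditional probabilities. Let $\Pi$ and $d$ be the growth function and VC dimension of the level sets. Combined with Theorem 1 below, the relative deviation inequalities of Anthony and Shawe-Taylor [3] and Portier [19] give the leading term $2\sqrt{\log\Pi(2n)/k}$. The theorem of Li, Long and Srinivasan [17] gives $O(\sqrt{d\log(en/k)/k})$. For particular classes, the logarithm can be reduced using Alexander's capacity [1, 13] or shallow packing bounds [9, 16]. Kontorovich and Larsen [15] recently studied the tightness of relative deviation rates for halfspaces. These results do not determine the optimal constant, or the limiting width when $k$ is comparable to the complexity.

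Exact constants are known for the local oscillations of particular empirical processes. For intervals under the uniform distribution, see Stute [20] in the Gaussian range and Mason, Shorack and Wellner [18] in the Poisson range; see also [1]. The same two ranges appear here. *The difference is that our class is arbitrary, the distribution is unknown, and the optimum is taken over all confidence procedures.*

The upper bound uses shifting [2, 12], Dudley's extraction and chaining arguments [8], and Devroye's large ghost sample [7]. For the lower bound, we use the random partition argument of Erdős and Kleitman [10] to find a regular tree of level sets carrying nearly all of the entropy. We weight each level of the tree by its entropy, a choice familiar from the generalized random energy model [6], and follow a branch along which the data are ambiguous.

**Organization.** Section 2 sets up the model and gives a deterministic comparison. Section 3 identifies the large deviation rate for one scoring function. Section 4 states the main theorem and its consequences, and Section 5 concludes. The longer proofs are in the appendices.

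## 2. Setup

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent copies of $(\boldsymbol x,\boldsymbol y)\sim P$ on $\mathcal X\times\{0,1\}$, and let $1\le k\le n-1$. Logarithms are natural. The letter $C$ denotes a constant depending only on its subscripts. We make the customary measurability assumptions for suprema over classes.

A *cut* of $f:\mathcal X\to\mathbb R$ is a function
$$
g=(1-s)\mathbf 1\{f>t\}+s\,\mathbf 1\{f\ge t\},\qquad s\in[0,1],\quad t\in[-\infty,\infty].
$$
Any two cuts of $f$ are pointwise comparable. For $\alpha\in(0,1)$ there is a cut with $\mathbf Eg(\boldsymbol x)=\alpha$, unique up to null sets, and we put
$$
\mathrm{ppv}(f,\alpha)=\frac{\mathbf E[\boldsymbol y g(\boldsymbol x)]}{\alpha},\qquad
\mathrm{npv}(f,\alpha)=\frac{\mathbf E[(1-\boldsymbol y)(1-g(\boldsymbol x))]}{1-\alpha}.
$$
These agree with the definitions in [21] when $f(\boldsymbol x)$ has no atoms. The estimates $\widehat{\mathrm{ppv}}$ and $\widehat{\mathrm{npv}}$ are the same quantities for the empirical distribution. Thus $\widehat{\mathrm{ppv}}(f,\alpha_k)$ is the fraction of positives among the top $k$ examples, with ties shared evenly.

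Replacing $(f,y,k)$ by $(-f,1-y,n-k)$ exchanges the two predictive values. We therefore state our results for ppv. Each holds for npv after this substitution.

For a cut $g$, write
$$
a_1(g)=\frac1k\sum_{i=1}^n y_i\,g(x_i),\qquad a_0(g)=\frac1k\sum_{i=1}^n(1-y_i)\,g(x_i).
$$

**Theorem 1** : *Let $g$ be a cut of $f$ with $\mathbf Eg(\boldsymbol x)=\alpha_k$. Then $a_1(g)$ and $1-a_0(g)$ both have mean $\mathrm{ppv}(f,\alpha_k)$, and $\widehat{\mathrm{ppv}}(f,\alpha_k)$ always lies between them.*

*Proof.* The means follow from the definitions. Let $\hat g$ be the empirical cut. If $\hat g\ge g$, then $\widehat{\mathrm{ppv}}\ge a_1(g)$ and $1-\widehat{\mathrm{ppv}}\ge a_0(g)$. Otherwise $\hat g\le g$, and both inequalities reverse. $\square$

A related comparison of empirical and population thresholds appears in [14]. If $f(\boldsymbol x)$ has no atoms, we may take $g$ to be an indicator. It is then comparable, on the sample, with every set of $k$ top-scoring points. So in the setting of [21] our bounds hold for any way of breaking sample ties, including the stable sort used there.

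## 3. Large deviation bound

The number of examples above the population threshold is random. As a result, the relevant divergence is the Poisson one. For $a,b\ge0$, let
$$
h(a,b)=a\log\frac ab-a+b=\sup_{\lambda\in\mathbb R}\{\lambda(a-b)-\varphi(\lambda)b\},\qquad \varphi(\lambda)=e^\lambda-1-\lambda, \tag{2}
$$
where the supremum defines the boundary values. This function is jointly convex and homogeneous of degree one. Put $h_\gamma(a,b)=h(a+\gamma,b+\gamma)$. For $a,p,\ell\in[0,1]$, define
$$
I_\gamma(a,p)=\min\{h_\gamma(a,p),\,h_\gamma(1-a,1-p)\},\qquad I=I_0,
$$
$$
\Psi(\ell)=\min_{u\ge0}\max\{h(u,1),\,h(u,1-\ell)\}.
$$

**Lemma 1** :

1. *$h_\gamma(a,b)$ is nonincreasing in $\gamma\ge0$.*
2. *$(a-p)^2/2\le I(a,p)\le1$. Also $I\le(1+o(1))I_\gamma$ uniformly on $[0,1]^2$ as $\gamma\to0$.*
3. *$\Psi$ is a convex increasing bijection of $[0,1]$. It satisfies $\Psi(\ell)\ge\ell^2/8$, with asymptotic equality as $\ell\to0$. For $0<\ell<1$,*
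$$
\Psi(\ell)=1-u+u\log u,\qquad u=\frac{\ell}{\log(1/(1-\ell))}. \tag{3}
$$

*Proof.* Taylor's formula gives $h(a,b)=(a-b)^2J(a,b)$, where
$$
J(a,b)=\int_0^1\frac{1-s}{(1-s)b+sa}\,ds.
$$
This proves part 1, and shows that $h(a,b)\ge(a-b)^2/2$ on $[0,1]^2$. One of the two terms defining $I$ has the form $h(a,b)$ with $a\le b\le1$, and is therefore at most $h(0,b)\le1$.

The function $J$ is continuous into $(0,\infty]$, and $J(a,b)\le1/b$. Hence $I_\gamma(a,p)/(a-p)^2$ extends to a finite, positive, continuous function of $(a,p,\gamma)\in[0,1]^3$. Compactness completes part 2.

The function $\Psi$ inherits convexity from $h$. The minimum defining it occurs where $h(u,1)=h(u,1-\ell)$, which gives (3). The remaining assertions follow from (3) and the Taylor formula. $\square$

Define the *width function*
$$
W(\tau)=\Psi^{-1}(\min\{\tau,1\}).
$$
It is concave, satisfies $W(\tau)\sim2\sqrt{2\tau}$ as $\tau\to0$, and equals $1$ exactly when $\tau\ge1$.

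**Theorem 2** : *For every $f$, $k$, $P$ and $t>0$,*
$$
\Pr\big\{I\big(\widehat{\mathrm{ppv}}(f,\alpha_k),\mathrm{ppv}(f,\alpha_k)\big)>t\big\}\le4e^{-kt}.
$$

*Proof.* Write $\hat p$ and $p$ for the two arguments, and let $g$ be the population cut. By Theorem 1, $\hat p$ lies between $p$ and one of $a_1(g)$ and $1-a_0(g)$. Thus, for every $\gamma\ge0$,
$$
I_\gamma(\hat p,p)\le\max\{h_\gamma(a_1(g),p),\ h_\gamma(a_0(g),1-p)\}. \tag{4}
$$
Take $\gamma=0$ and apply the Chernoff bound of Appendix A to each term. $\square$

Both terms of $I$ are needed. Take $\boldsymbol x$ uniform on $[0,1]$, $f(x)=-x$ and $\boldsymbol y=\mathbf 1\{\boldsymbol x\le p\alpha_k\}$. As $n\to\infty$, the law of $k\hat p$ tends to that of $\min\{k,\mathrm{Poisson}(kp)\}$, whose large deviation rate in $k$ is $h(\cdot,p)$. Exchanging the labels gives the other term.

## 4. Uniform convergence bound

Let $\mathcal C$ consist of the level sets $\{f>t\}$ and $\{f\ge t\}$, for $f\in\mathcal F$ and $t\in[-\infty,\infty]$. We assume that its VC dimension $d\ge1$ is finite. This is the dimension used in [21] when the offset in their shattering number is read as a common threshold. For a vector space, $d\le\dim\mathcal F+1$.

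The *trace* of $A\in\mathcal C$ on a list of $N$ points is the set of indices of the points in $A$. Lists may contain repetitions. Let $\theta(N,j)$ be the largest number of traces of size $j$ on such a list, with $\theta(0,0)=1$. This is the order coefficient without the sets created by breaking ties, so $\theta(N,j)\le\Theta(\mathcal F,N,j)$. The *order entropy* at rate $\alpha\in(0,1]$ is
$$
H(\alpha)=\sup_{0\le j\le N}\{\log\theta(N,j)-j-\alpha N\}.
$$
It is nonincreasing in $\alpha$, and Lemma 2 in Appendix B shows that $0\le H(\alpha)\le d\log(1/\alpha)$.

Given $\gamma,\delta\in(0,1)$ and a constant $C_\gamma$, set
$$
\tau_k=\frac{(1+\gamma)H(\alpha_k)+C_\gamma\big(d+\log(1/\delta)+\log\log(e/\alpha_k)\big)}{k}.
$$
Our band is $\widehat B(f,k)=[0,1]$ if $\tau_k\ge1$. Otherwise it is
$$
\widehat B(f,k)=\big\{p\in[0,1]:\ \text{some cut $g$ of $f$ has }h_\gamma(a_1(g),p)\le\tau_k\text{ and }h_\gamma(a_0(g),1-p)\le\tau_k\big\}.
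$$
Given $\tau_k$, it is computed from the sample labels sorted by score. The *length* of a set means its diameter.

A *$\delta$-valid band at rank $k$* is any rule, possibly randomized, that maps the sample to sets $B(f)$ such that, for every $P$,
$$
\Pr\{\mathrm{ppv}(f,\alpha_k)\in B(f)\text{ for all }f\in\mathcal F\}\ge1-\delta .
$$
The following is our main result.

**Theorem 3** : *For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ such that the following hold for all $\mathcal F$, $n$ and $\delta$.*

*(a) For every $P$, with probability at least $1-\delta$, for all $k=1,\dots,n-1$ and all $f\in\mathcal F$,*
$$
I\big(\widehat{\mathrm{ppv}}(f,\alpha_k),\mathrm{ppv}(f,\alpha_k)\big)\le\tau_k,\qquad
\big|\widehat{\mathrm{ppv}}(f,\alpha_k)-\mathrm{ppv}(f,\alpha_k)\big|\le\sqrt{2\tau_k},
$$
*and $\mathrm{ppv}(f,\alpha_k)\in\widehat B(f,k)$. The length of $\widehat B(f,k)$ never exceeds $(1+\gamma)W(\tau_k)$. For one prescribed $k$, the iterated logarithm may be omitted from $\tau_k$.*

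*(b) Suppose $H(\alpha_k)\ge C_\gamma d$. For every $\delta$-valid band at rank $k$, there is a distribution under which, with probability at least $1-2\delta-\gamma$, some $B(f)$ has length at least*
$$
(1-\gamma)\,W\big(H(\alpha_k)/k\big).
$$

*Proof.* See Appendix C. $\square$

Let $w^*(\mathcal F,n,k,\delta)$ be the infimum of the numbers $w$ for which some $\delta$-valid band at rank $k$ always has all its lengths at most $w$.

**Corollary 1** : *Along any sequence of $(\mathcal F,n,k,\delta)$ with $\delta\le1/3$ and $d+\log(1/\delta)=o(H(\alpha_k))$,*
$$
w^*=(1+o(1))\,W\big(H(\alpha_k)/k\big).
$$
*If also $H(\alpha_k)=o(k)$, this length is attained by the intervals $\widehat{\mathrm{ppv}}\pm(1+o(1))\sqrt{2H(\alpha_k)/k}$.*

*Proof.* Concavity gives $W(c\tau)\le cW(\tau)$ for $c\ge1$. Apply both parts of Theorem 3 with $\gamma$ fixed, and then let $\gamma\to0$. $\square$

The class may change along the sequence, and no relation between $k$ and $H$ is required. In particular, $w^*\to1$ if $k\le H$, while $w^*$ stays bounded away from $1$ if $k\ge(1+\epsilon)H$ for a fixed $\epsilon>0$.

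Theorem 3 also improves (1) in its original terms, at every rank and with no condition on $H$.

**Corollary 2** : *With probability at least $1-\delta$, for all $k$ and all $f\in\mathcal F$,*
$$
\big|\widehat{\mathrm{ppv}}(f,\alpha_k)-\mathrm{ppv}(f,\alpha_k)\big|\le C\sqrt{\frac{\log\big(e\,\Theta(\mathcal F,n,k)/\delta\big)+\log\log(en/k)}{k}} .
$$

*Proof.* See Appendix D. $\square$

The next proposition shows when the hypothesis of Corollary 1 holds for a fixed class.

**Proposition 1** : *Either $H$ is bounded on $(0,1]$, or $H(\alpha)\ge\log(1/\alpha)-3$ for all $\alpha$. For linear scores on $\mathbb R^D$ with $D\ge2$,*
$$
H(\alpha)=\lfloor D/2\rfloor\log(1/\alpha)+O_D(1).
$$

*Proof.* See Appendix D. $\square$

Fix $\mathcal F$ and $\delta\le1/3$. In the bounded case, the error at a prescribed rank is $O(k^{-1/2})$, as for a single function. In the other case, Corollary 1 applies whenever $k/n\to0$. The iterated logarithm is then $o(H)$, so covering all ranks at once costs nothing to first order. For linear scores this gives the formula in the introduction. When $k\sim c\log n$, it gives the limiting length $W(\lfloor D/2\rfloor/c)$.

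## 5. Conclusion

At small positive rates, the order entropy and the function $W$ determine the shortest distribution-free ppv band, including its leading constant. The same holds for npv at small negative rates. One formula covers vanishing widths, constant widths and the threshold for uninformative bands. When $H$ is comparable to $d$ or smaller, our finite-sample upper bounds still hold, but we do not identify the optimal constant. We have not optimized $C_\gamma$.

## A. Useful inequalities

**Chernoff bound.** If $S$ is a sum of independent $[0,1]$-valued variables, then $\Pr\{h(S,\mathbf ES)>x\}\le2e^{-x}$. Also $\Pr\{S\ge s\}\le2^{-s}$ for $s\ge6\,\mathbf ES$.

**Hoeffding's inequality.** If $S$ is a sum of $v$ independent $[-1,1]$-valued variables, then $\Pr\{|S-\mathbf ES|>\sqrt{2vx}\}\le2e^{-x}$.

**Shifting [2, 12].** For $\mathcal A\subseteq2^{[N]}$, write $\mathcal A_S=\{A\cap S:A\in\mathcal A\}$. There is a family $\mathcal D$, closed under taking subsets, with $|\mathcal D|=|\mathcal A|$ and $|\mathcal D_S|\le|\mathcal A_S|$ for all $S$. If $\mathcal A$ has VC dimension at most $d$, every member of $\mathcal D$ has size at most $d$. In particular, $|\mathcal A|\le\sum_{i\le d}\binom Ni$.

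**Sunflower lemma [11].** Any family of more than $j!\,(m-1)^j$ sets of size $j$ contains $m$ sets whose pairwise intersections all coincide.

**Clarkson–Shor bound [5].** Halfspaces cut at most $C_DN^{\lfloor D/2\rfloor}(j+1)^{\lceil D/2\rceil}$ subsets of size at most $j$ from $N\ge1$ points in $\mathbb R^D$. General position is not needed, since strict separations survive small perturbations.

## B. Combinatorial lemmas

Fix $\alpha\in(0,1]$ and write $H=H(\alpha)$. Let $G(K)$ be the largest number of traces of size at most $K$ on a list of at most $K/\alpha$ points.

**Lemma 2** : *We have $0\le H\le d\log(1/\alpha)$. For $K\ge d$,*
$$
\log G(K)\le H+24d\log(eK/d). \tag{5}
$$
*The supremum defining $H$ is attained at a pair with $j+\alpha N\le150d$.*

*Proof.* The first claim follows from $\theta(0,0)=1$ and
$$
\theta(N,j)\le\sum_{i\le d}\binom Ni\le\alpha^{-d}(1+\alpha)^N.
$$
By the definition of $H$, we have $G(s)\le(s+1)e^{H+2s}\le e^{H+3s}$ for every $s\ge0$.

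Let $\mathcal A$ attain $G(K)$. Form $S$ by keeping each index independently with probability $\beta=d/K$. Shifting gives
$$
\mathbf E|\mathcal A_S|\ge\mathbf E|\{A\in\mathcal D:A\subseteq S\}|\ge\beta^d|\mathcal A|.
$$
Put $s=6d\log(e/\beta)$. The event $|S|>s/\alpha$ has probability at most $2^{-s}\le\beta^d/4$. The same holds for the event $|A\cap S|>s$, for each $A\in\mathcal A$. Hence
$$
\mathbf E|\mathcal A_S|\le G(s)+\tfrac12\beta^d|\mathcal A|.
$$
It follows that $|\mathcal A|\le2\beta^{-d}G(s)\le e^{H+4s}$, which is (5).

The supremum is attained because $\theta(N,j)\le(N+1)^d$. At a maximizer, put $K=j+\alpha N$, so that $H+K\le\log G(K)$. If $K\ge d$, then (5) gives $K/d\le24\log(eK/d)$. This forces $K\le150d$. $\square$

**Lemma 3** : *Let $\mathcal A$ be a family of traces of size at most $K$ on at most $K/\alpha$ points. For $\rho,\epsilon\in(0,1]$, there is a subfamily $\mathcal N$ such that every member of $\mathcal A$ is within Hamming distance $\rho K$ of a member of $\mathcal N$, and*
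$$
\log|\mathcal N|\le(1+\epsilon)H+C_0\,d\log\frac e{\rho\epsilon},
$$
*where $C_0$ is universal.*

*Proof.* Take a maximal subfamily with pairwise distances greater than $\rho K$. We may assume that its size $M$ is at least $2$. Keep each index independently with probability $\min\{1,3\log M/(\rho K)\}$, and put $K'=d+30\log M/\rho$. By a union bound and Markov's inequality:

- two of the $M$ restrictions coincide with probability at most $\binom M2M^{-3}\le1/4$;
- more than $K'/\alpha$ indices are kept with probability at most $1/10$;
- more than half of the restrictions have size above $K'$ with probability at most $1/5$.

Some outcome avoids all three events, so $M/2\le G(K')$. By (5),
$$
\log M\le H+1+24d\log\Big(e+\frac{90\log M}{\rho d}\Big)\le H+Cd\log\frac e{\rho\epsilon}+\frac\epsilon2\log M .
$$
The last step uses $e+90x/\rho\le\frac{4320}{\rho\epsilon}e^{\epsilon x/48}$ for $x\ge0$. Rearranging proves the lemma. $\square$

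Let $q=\lfloor1/\alpha\rfloor$. A *tree* of depth $r$ consists of a point $z$, points $x_{t,s}$ for $(t,s)\in[r]\times[q]$, and a nonempty set of words $\mathcal T\subseteq[q]^r$, with two properties:

- every prefix of length $t-1$ extends to exactly $b_t$ prefixes of length $t$, where $b_t$ depends only on $t$;
- for each $v\in\mathcal T$, some $A_v\in\mathcal C$ omits $z$ and contains $x_{t,s}$ exactly when $s=v_t$.

The points need not be distinct. The *entropy* of the tree is $L=\sum_t\log b_t$.

**Lemma 4** : *For every $\epsilon\in(0,1]$, there is a tree with $r\le150d$ and $(1+\epsilon)L\ge H-C_\epsilon d$.*

*Proof.* If $H=0$, take $r=0$. Otherwise put $K=150d$. Lemma 2 supplies at least $e^H$ traces of some size $r$ on $N$ points, where $1\le r<N$, $r\le K$ and $N\le2Kq$.

Let $q'=\min\{q,\lfloor(N-1)/r\rfloor\}$, so that $q'r/N\ge r/(2K)$. Choose $r$ disjoint blocks of $q'$ indices uniformly at random. A given trace meets every block exactly once with probability
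$$
(q')^r\Big/\binom Nr\ge\Big(\frac r{2eK}\Big)^r\ge(2e)^{-K}.
$$
Fix blocks for which at least $e^H(2e)^{-K}$ traces do so. Some index lies outside all the blocks, and hence outside all these traces. Call its point $z$, and pad each block to size $q$ with copies of $z$. The traces now form a set of words $\mathcal T_r\subseteq[q]^r$.

We regularize for $t=r,\dots,1$. Let $c_b$ count the words of length $t-1$ with at least $b$ extensions in $\mathcal T_t$. Since $\sum_{b\ge1}c_b=|\mathcal T_t|$ and $\sum_{b\ge1}b^{-1-\epsilon}\le2/\epsilon$, some $b_t$ satisfies
$$
c_{b_t}\ge\frac\epsilon2\,b_t^{-1-\epsilon}|\mathcal T_t|.
$$
Let $\mathcal T_{t-1}$ consist of these $c_{b_t}$ words. As $|\mathcal T_0|=1$, we obtain $\prod_tb_t^{1+\epsilon}\ge(\epsilon/2)^r|\mathcal T_r|$. Finally, starting from the empty word, retain exactly $b_t$ extensions in $\mathcal T_t$ of each retained word of length $t-1$. $\square$

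## C. Proof of Theorem 3

### C.1 The upper bound

We first prove an inequality that is affine in the counts. It therefore passes from level sets to cuts.

**Lemma 5** : *Let $\epsilon\in(0,1/2)$, $R\ge1$, $\alpha\in[1/n,1]$ and $k=\alpha n$, not necessarily an integer. Fix a label $y$. Let $S_A$ count the sample points in $A$ with label $y$, and put $b_A=\mathbf ES_A$. With probability at least $1-\delta$, for all $A\in\mathcal C$ and $k^{-1/2}\le|\lambda|\le R$,*
$$
\lambda(S_A-b_A)\le\varphi(\lambda)b_A+\epsilon\lambda^2(b_A+k)+(1+\epsilon)H(\alpha)+C_{\epsilon,R}\big(d+\log(1/\delta)\big). \tag{6}
$$

*Proof.* It suffices to prove (6) with $C_R\epsilon$ in place of $\epsilon$. We will choose a large integer $m$ depending on $(\epsilon,R)$, and a small $\rho$ depending on $(\epsilon,R,m)$.

Draw an $n\times m$ array of independent examples. Obtain the sample by selecting one entry uniformly and independently from each row. Identify each $A$ with its trace on the entries having label $y$. Let $T_A$ be the size of this trace, and put $\bar S_A=S_A-T_A/m$.

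*Step 1: a bound conditional on the array.* For $l\ge0$, let $K_l=2^lmk$. There are at most $mn\le K_l/\alpha$ entries. So Lemma 3 gives nets $\mathcal N_{l,j}$, of radii $4^{-j}\rho K_l$ for $j\ge0$, for the traces of size at most $K_l$. Put
$$
\Lambda=(1+\epsilon)H(\alpha)+C_0\,d\log\frac e{\rho\epsilon}+\log\frac{20}\delta .
$$
Then $|\mathcal N_{l,0}|\le\delta e^\Lambda/20$ and $\log|\mathcal N_{l,j}|\le(2j+1)\Lambda$.

Each $S_B$ is a sum of independent Bernoulli variables and has mean $T_B/m$. By the Chernoff bound, except with probability $\delta/4$,
$$
h(S_B,T_B/m)\le\Lambda+l\qquad\text{for all $l$ and all }B\in\mathcal N_{l,0}. \tag{7}
$$

A difference $S_B-S_{B'}$ involves at most $|B\triangle B'|$ rows. Apply Hoeffding's inequality with $x=5(j+1)(\Lambda+l)$ to every pair in $\mathcal N_{l,j}\times\mathcal N_{l,j+1}$. The total failure probability is at most $\sum_{l,j}2e^{-(j+1)\Lambda-l}\le\delta/4$.

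Given $A$, take the least $l$ with $T_A\le K_l$. The nearest neighbors of $A$ in $\mathcal N_{l,j}$ and $\mathcal N_{l,j+1}$ differ in at most $2\cdot4^{-j}\rho K_l$ entries, and they equal $A$ for large $j$. Summing over $j$, the nearest neighbor $B\in\mathcal N_{l,0}$ satisfies
$$
|\bar S_A-\bar S_B|\le C\sqrt{\rho K_l(\Lambda+l)}.
$$
Combine this with (7), (2) and the arithmetic–geometric mean inequality:
$$
\lambda\bar S_A\le\varphi(\lambda)\frac{T_A+\rho K_l}m+(1+\epsilon)(\Lambda+l)+\frac{C\lambda^2\rho K_l}\epsilon .
$$
Since $\varphi(\lambda)\le e^R\lambda^2$, we can choose $\rho$ so that the two multiples of $\rho K_l$ total at most $\epsilon\lambda^22^lk$. Since $\lambda^2k\ge1$, we also have $(1+\epsilon)l\le\epsilon\lambda^22^lk+C_\epsilon$. Finally, $2^lk\le k+2T_A/m$.

Write $\kappa=\varphi(\lambda)+4\epsilon\lambda^2$. We have shown that, with probability at least $1-\delta/2$, for all $A$ and all admissible $\lambda$,
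$$
\lambda\bar S_A\le\kappa T_A/m+4\epsilon\lambda^2k+(1+\epsilon)\Lambda+C_\epsilon. \tag{8}
$$

*Step 2: removing the array.* Suppose that $A$ satisfies (8) and
$$
|T_A-S_A-(m-1)b_A|\le\sqrt{2mb_A}. \tag{9}
$$
Put $\Delta=S_A-b_A$ and $\xi=T_A/m-b_A$. Then $|\xi|\le|\Delta|/m+\sqrt{2b_A/m}$, and (8) reads
$$
\lambda\Delta\le\kappa b_A+(\lambda+\kappa)\xi+4\epsilon\lambda^2k+(1+\epsilon)\Lambda+C_\epsilon .
$$
As $|\lambda+\kappa|\le C_R|\lambda|$, we can choose $m$ so that
$$
|(\lambda+\kappa)\xi|\le\epsilon|\lambda\Delta|+\epsilon\lambda^2b_A+1.
$$
If $\lambda\Delta>0$, rearranging gives (6) with $C_R\epsilon$. If $\lambda\Delta\le0$, that inequality is trivial.

Now suppose the sample violates that inequality, and choose a violating $A$ as a function of the sample. The unselected entries are independent examples, independent of the sample. By Chebyshev's inequality, (9) holds with conditional probability at least $1/2$, and then (8) must fail. So a violation has probability at most $\delta$. $\square$

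*Proof of Theorem 3(a).* By Lemma 1, choose $0<\eta\le\gamma/3$ with $I\le(1+\gamma/3)I_\eta$. Let $R=\log(5/\eta)$. Choose $0<\epsilon\le\eta$ so that $3\epsilon\lambda^2\le\eta\varphi(\lambda)$ for $|\lambda|\le R$.

Apply Lemma 5 to both labels and to each rate $2^{-i}\in[1/n,1]$, with failure probability $\delta/(2(i+1)(i+2))$. For a given $k$, use the $i$ with $\alpha_k\le2^{-i}<2\alpha_k$, and note that $H(2^{-i})\le H(\alpha_k)$. For one prescribed $k$, apply the lemma only at $\alpha_k$; no iterated logarithm then arises.

Let $g$ be the population cut of $f$, and let $p=\mathrm{ppv}(f,\alpha_k)$. Let $(a,b)$ be either $(a_1(g),p)$ or $(a_0(g),1-p)$. Average (6) over the two level sets forming $g$, and divide by $k$. Since $b\le1$, we obtain
$$
\lambda(a-b)-\varphi(\lambda)(b+\eta)\le\tau'\qquad(k^{-1/2}\le|\lambda|\le R), \tag{10}
$$
where $\tau'=\tau_k/(1+\gamma/3)$, provided $C_\gamma$ is large enough. We may also ensure that $\tau'\ge2/k$.

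If $\tau_k\ge1$, all the claims are trivial. Otherwise, taking $\lambda=1$ in (10) shows that $a\le4$. The unconstrained maximizer of the left side of (10) is
$$
\lambda^*=\log\frac{a+\eta}{b+\eta},
$$
and it therefore lies in $[-R,R]$. If $|\lambda^*|\ge k^{-1/2}$, then (10) gives $h_\eta(a,b)\le\tau'$. If not, then
$$
h_\eta(a,b)=(b+\eta)\big(\lambda^*e^{\lambda^*}-e^{\lambda^*}+1\big)\le2(\lambda^*)^2\le\tau'.
$$
Now (4) and Lemma 1 give both deviation bounds. Since $h_\gamma\le h_\eta$, the cut $g$ also witnesses $p\in\widehat B(f,k)$.

It remains to bound the length. Let $p<p'$ belong to $\widehat B(f,k)$, with witnesses $g$ and $g'$. The set $U(b)=\{u\ge0:h_\gamma(u,b)\le\tau_k\}$ is an interval containing $b$. There are two cases.

- If $g\ge g'$, then $a_1(g)\ge a_1(g')$. So $U(p)$ cannot lie entirely to the left of $U(p')$, and the two intervals meet.
- If $g\le g'$, the same argument with $a_0$ shows that $U(1-p')$ meets $U(1-p)$.

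In either case, there are $b<b'\le1$ with $b'-b=p'-p$, and a number $u$ with $h_\gamma(u,b)\le\tau_k$ and $h_\gamma(u,b')\le\tau_k$. Add $1-b'$ to all the arguments, which does not increase $h$. Then divide the arguments of $h$ by $1+\gamma$ and use homogeneity. This yields $\Psi\big((p'-p)/(1+\gamma)\big)\le\tau_k$, as required. $\square$

### C.2 The lower bound

*Proof of Theorem 3(b).* It suffices to obtain the length factor $1-2\gamma$, since we may then halve $\gamma$. Write $\alpha=\alpha_k$ and $H=H(\alpha)$, and set
$$
\ell=(1-\gamma)W(H/k),\qquad a=1-\ell\ge\gamma,\qquad\beta=\gamma^2/64,\qquad n'=(1+\gamma/4)n .
$$
Convexity gives $\Psi(\ell)\le(1-\gamma)H/k$.

By Lemma 2, $n\ge1/\alpha\ge e^{H/d}$. By enlarging $C_\gamma$, we may thus assume that $\alpha\le\gamma/3$ and that $n$ is large in terms of $\gamma$. Likewise, Lemma 4 gives a tree with $H\le(1+\gamma/4)L$ and with $r/L$ as small as needed in terms of $\gamma$.

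*Step 1: two distributions with the same data.* Put $\omega_t=(\log b_t)/L$, and give each site $i=(t,s)$ the mass $m_i=\alpha\omega_t$. In this proof $x_i$ denotes the tree point at site $i$. Let $\mu_0$ put mass $m_i$ at each $x_i$ and mass $1-q\alpha$ at $z$. This is a probability measure, and $\mu_0(A_v)=\alpha$ for every word $v$.

Independently at each site, draw four variables:

1. a label $Y_i\sim\mathrm{Bernoulli}(\beta)$;
2. a multiplier $\sigma_i$, uniform on $\{a,1\}$ if $Y_i=1$, and equal to $1$ otherwise;
3. a count $N_i\sim\mathrm{Poisson}(n'm_i\sigma_i)$;
4. a conditionally independent copy $\sigma_i'$ of $\sigma_i$, given $(Y_i,N_i)$.

Also draw an independent count $N_z\sim\mathrm{Poisson}(n'(1-q\alpha))$. By construction, $(Y,\sigma,N)$ and $(Y,\sigma',N)$ have the same law.

Let $\nu$ put mass $m_i\sigma_i$ at each $(x_i,Y_i)$ and mass $1-q\alpha$ at $(z,0)$. Define $\nu'$ in the same way from $\sigma'$. Let $P$ and $P'$ be their normalizations. With $M=\sum_im_iY_i$, both total masses lie in $[1-\ell M,1]\subseteq[\gamma,1]$, and $\mathbf EM\le\beta$.

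*Step 2: an ambiguous branch.* Call site $i$ *good* if $Y_i=1$, $\sigma_i=1$ and $\sigma'_i=a$. Consider a site at a level $t$ with $b_t>1$. Put $\lambda=n'm_i$, and let $\pi_c$ be the mass function of $\mathrm{Poisson}(c\lambda)$. Then
$$
\Pr\{i\text{ is good}\}=\frac\beta2\sum_j\frac{\pi_1(j)\pi_a(j)}{\pi_1(j)+\pi_a(j)}\ge\frac\beta4\sum_j\min\{\pi_1(j),\pi_a(j)\}.
$$
Take $u\in[a,1]$ from (3). For $c\in\{a,1\}$,
$$
\log\frac{\pi_c(j)}{\pi_u(j)}=-\lambda\Psi(\ell)+(j-u\lambda)\log\frac cu,\qquad\Big|\log\frac cu\Big|\le\log\frac1a=\frac\ell u .
$$
Apply Jensen's inequality under $\pi_u$, and use $\ell^2\le8\Psi(\ell)$ and $u\ge\gamma$. This gives
$$
\sum_j\min\{\pi_1(j),\pi_a(j)\}\ge\exp\Big(-\lambda\Psi(\ell)-\sqrt{8\lambda\Psi(\ell)/\gamma}\Big).
$$
Our choice of weights ensures that
$$
\lambda\Psi(\ell)\le(1+\gamma/4)^2(1-\gamma)\log b_t\le(1-\gamma/2)\log b_t .
$$
Hence $b_t$ prescribed sites at level $t$ include no good site with probability at most
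$$
\exp\Big(-\frac\beta4\,b_t^{\gamma/2}\,e^{-\sqrt{8\log b_t/\gamma}}\Big).
$$
This is at most $\beta$ once $b_t\ge b_*$, where $b_*\ge2$ depends only on $\gamma$.

Construct a word $v$ by descending the tree. At each level, take the smallest available letter whose site is good. If there is none, take the smallest available letter and call the level *bad*. Let $V$ be the sum of $\omega_t$ over the bad levels. Sites at different levels are independent, so for $r/L$ small enough,
$$
\mathbf EV\le\beta+(r/L)\log b_*\le2\beta .
$$

Now fix a word $v^0$ that is selected with positive probability, and a site $i$ off its branch. If the procedure selects $v^0$, it still does so after $i$ is changed to be not good. Since $Y_i=0$ forces $i$ to be not good, independence of the sites yields
$$
\Pr\{Y_i=1\mid v=v^0\}\le\beta. \tag{11}
$$

*Step 3: separating the predictive values.* For each word $v$, fix in advance a function $f_v\in\mathcal F$ having $A_v$ as a level set. Fix also a cut $g_v$ of $f_v$ with $\mu_0$-mass $\alpha+2\ell\alpha$. Necessarily $g_v\ge\mathbf 1_{A_v}$. For the selected word, put
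$$
Z=\sum_im_iY_i\,(g_v-\mathbf 1_{A_v})(x_i).
$$
By (11), $\mathbf EZ\le2\beta\ell\alpha$.

Let $F$ be the positively labeled $\nu$-mass in a cut of $f_v$ of total $\nu$-mass $\alpha$. Define $F'$ in the same way from $\nu'$. Under either measure, $A_v$ has mass in $[\alpha-\ell\alpha,\alpha]$. So both cuts may be taken to contain $A_v$, and
$$
F\ge\nu(A_v\times\{1\}),\qquad F'\le\nu'(A_v\times\{1\})+Z. \tag{12}
$$
To check the second inequality, note that the part of the cut outside $A_v$ has mass at most $\ell\alpha$. This settles the case $Z\ge\ell\alpha$. If $Z<\ell\alpha$, then $g_v-\mathbf 1_{A_v}$ has $\nu'$-mass at least $2\ell\alpha-Z>\ell\alpha$. The cut is then dominated by $g_v$, so its positive mass outside $A_v$ is at most $Z$.

A level that is not bad contributes $\ell\alpha\omega_t$ to $(\nu-\nu')(A_v\times\{1\})$. A bad level contributes at least $-\ell\alpha\omega_t$. So (12) gives
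$$
F-F'\ge\ell\alpha(1-2V)-Z.
$$
If $\nu$ has total mass $c$, the cut defining $\mathrm{ppv}_P(f_v,\alpha)$ has $\nu$-mass $c\alpha$. Hence $F/\alpha=c\,\mathrm{ppv}_P(f_v,\alpha)+(1-c)s$ for some $s\in[0,1]$, and therefore
$$
|F/\alpha-\mathrm{ppv}_P(f_v,\alpha)|\le1-c\le\ell M.
$$
The same holds for $\nu'$. We conclude that
$$
\mathrm{ppv}_P(f_v,\alpha)-\mathrm{ppv}_{P'}(f_v,\alpha)\ge\ell(1-X),\qquad X=2V+\frac Z{\ell\alpha}+2M. \tag{13}
$$
Since $\mathbf EX\le8\beta$, Markov's inequality gives $\Pr\{X>\gamma/4\}\le\gamma/2$.

*Step 4: returning to $n$ observations.* List $N_i$ copies of each $(x_i,Y_i)$ and $N_z$ copies of $(z,0)$, in uniformly random order. Let $E$ be the event that this list has at least $n$ entries. On $E$, run the given band on the first $n$ entries.

Given $(Y,\sigma)$ with $M\le\gamma/8$, the length of the list is Poisson with mean at least $(1+\gamma/16)n$. So for large $n$, we have $\Pr(E^c\cap\{M\le\gamma/8\})\le\gamma/2$. Since $X\le\gamma/4$ implies $M\le\gamma/8$,
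$$
\Pr(E\cap\{X\le\gamma/4\})\ge1-\gamma.
$$

Given $(Y,\sigma)$ and $E$, the input to the band has law $P^n$. By the symmetry in Step 1, given $(Y,\sigma')$ and $E$, it has law $(P')^n$. Thus, with probability at least $1-2\delta-\gamma$, the event $E$ holds, $X\le\gamma/4$, and the band covers all the predictive values of both $P$ and $P'$. By (13), $B(f_v)$ then has length at least
$$
(1-\gamma/4)\ell\ge(1-2\gamma)W(H/k).
$$
Averaging over the finitely many values of $(Y,\sigma)$ gives one fixed distribution under which some $B(f)$ is this long with probability at least $1-2\delta-\gamma$. $\square$

## D. Proofs of Corollary 2 and Proposition 1

*Proof of Corollary 2.* Write $\Theta=\Theta(\mathcal F,n,k)\ge1$, and suppose first that $k\le n/2$. We claim that every tree at rate $\alpha_k$ of positive depth satisfies
$$
\theta(n,k)\ge\min\{2^k,e^L\}.
$$
Keep the $\min\{k,r\}$ levels with the largest $b_t$. At the other levels, prune to one child per node. At least $\min\{2^k,e^L\}$ words remain, and any two of them first differ at a kept level. List $k$ blocks of points, taken from the kept levels and using each at least once. Pad the list to length $n$ with copies of $z$. The remaining words give distinct traces of size $k$, which proves the claim.

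Pairing the points of a shattered set, with one point reserved as $z$, gives a tree with $L=\lfloor(d-1)/2\rfloor\log2$. Lemma 4 gives another with $L\ge H(\alpha_k)/2-Cd$. Together they yield
$$
\min\{k,H(\alpha_k)+d\}\le C\log\big(e\max\{1,\theta(n,k)\}\big)\le C\log(e\Theta).
$$
The error never exceeds $1$, so Theorem 3(a) with $\gamma=1/2$ gives the result for these $k$.

For $k>n/2$, the definitions give
$$
k(\widehat{\mathrm{ppv}}-\mathrm{ppv})=\sum_{i=1}^n(y_i-\mathbf E\boldsymbol y)+(n-k)(\widehat{\mathrm{npv}}-\mathrm{npv}).
$$
Bound the sum by Hoeffding's inequality. Bound the npv error by the case just proved, using $\theta_{-\mathcal F}(n,n-k)=\theta_{\mathcal F}(n,k)$. Since $(n-k)\log\log(en/(n-k))\le n\le2k$, the stated bound follows. Allot $\delta/3$ to each of the three events used. $\square$

*Proof of Proposition 1.* Suppose that $H$ is unbounded. By Lemma 2, $\theta(N,j)$ is unbounded in $N$ for some fixed $j\le150d$. The sunflower lemma then gives arbitrarily many traces, each containing a point that lies in none of the others. Restricting to those points shows that $\theta(N,1)=N$ for every $N$. Taking $N=\lceil1/\alpha\rceil$ gives $H(\alpha)\ge\log(1/\alpha)-3$.

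For linear scores, $d\le D+1$. Lemma 2 restricts the supremum to $j+\alpha N\le150(D+1)$, so the Clarkson–Shor bound gives the upper estimate.

For the lower estimate, let $r=\lfloor D/2\rfloor$, and place $N=\lceil r/\alpha\rceil$ points on the moment curve $s\mapsto(s,\dots,s^D)$. Given any $r$ of them, with parameters $s_1,\dots,s_r$, the polynomial $-\prod_i(s-s_i)^2$ is an affine function of the point. It vanishes at the chosen points and is negative at the others. Therefore $\theta(N,r)=\binom Nr\ge\alpha^{-r}$, and $H(\alpha)\ge r\log(1/\alpha)-2r-1$. $\square$
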